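# Solving Dense Budget-Constrained Markov Decision Processes to High Accuracy with Additive Overhead

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decomposition algorithms for a discounted Markov decision process (MDP) with $m$ expected budget constraints repeatedly solve an unconstrained MDP. Their high-accuracy running time is that of value iteration multiplied by a polynomial in $m$. We show that, for dense instances with a fixed discount factor, this polynomial can be made additive. Given a feasible instance with $n$ states and $k$ actions per state, our randomized algorithm finds a policy whose reward is within $\varepsilon$ of optimal and that exceeds no budget by more than $\varepsilon$. It uses $O((n^2k+mnk+m^{15})\,\mathrm{poly}(L))$ arithmetic operations, where $L$ is logarithmic in the dimensions, the magnitude of the input, and $1/\varepsilon$. The first two terms are the size of the input. A second bound replaces the first factor by $n^{2+o(1)}k+mnk+m^{10}$, so up to $n^{1/4}$ budgets cost almost nothing beyond value iteration. When the initial probabilities are at least inverse polynomial, the dependence on $L$ is nearly linear, apart from a term $m^2L^2$. For rational data, taking $L$ proportional to the bit length of a basic solution yields an exact optimum.**

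## I. Introduction

A Markov decision process (MDP) asks for a policy of maximum expected discounted reward. In the budget-constrained version, actions also consume $m$ resources, and the expected discounted consumption of each must stay within a budget [1]. With $n$ states and $k$ actions per state, a dense instance has $n^2k$ transition probabilities and $mnk$ costs. For a fixed discount factor and no budgets, value iteration reaches high accuracy in time nearly linear in the input. We ask whether nearly linear time remains possible as $m$ grows.

Caramanis, Dimitrov, and Morton [5, Theorem III.1] use value iteration as a separation oracle in the ellipsoid method. They obtain a running time of $O(\mathrm{poly}(m,\log U)\cdot\mathrm{VI})$, where $U$ bounds the input and VI is the time for value iteration. In that bound, $\log U$ plays the role of the number of bits of precision. We keep the accuracy $\varepsilon$ explicit and write $L=\log(2nkmU/\varepsilon)$. Ignoring factors polynomial in $L$, the best bounds we know of are the following.

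- Faster cutting plane methods [24], [11] need about $m$ oracle calls; Gladin et al. [9] develop this approach for constrained MDPs. The resulting time is $m(n^2k+mnk)+m^3$.
- The interior point method of van den Brand et al. [4] takes time $n^2k+mnk+(n+m)^{2.5}$.
- Linear programming in matrix multiplication time [7], [21] takes at best $(nk+m)^{9/4+o(1)}$ with the current exponent [18].

Recent strongly polynomial algorithms (see [22]) remove the dependence on precision, but have much larger degree in the dimensions.

This paper gives a randomized algorithm for feasible instances with a fixed discount factor. Again ignoring factors polynomial in $L$, it reaches accuracy $\varepsilon$ in the reward and in every budget in time

$$n^2k+mnk+m^{15},\qquad\text{and also in time}\qquad n^{2+o(1)}k+mnk+m^{10}$$

(Theorem IV.1). The polynomial in $m$ thus no longer multiplies the cost of value iteration. For example, with $k=2$ and $m=n^{1/4}$, each of the earlier bounds is at least $n^{9/4}$, while ours is $n^{2+o(1)}$.

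We also recover exact solutions (Theorem IV.2). Suppose that the data have a common denominator $U$, the initial distribution is positive, and $m\le n^{1/6}$. Then our operation count matches, up to logarithmic factors, the classical bound for solving one unconstrained MDP exactly by value iteration [23].

The improvement has a price. Unlike the method of [5], ours is randomized, uses fast rectangular matrix multiplication, and does not accept an arbitrary MDP solver as a subroutine.

We retain the column generation framework of [5], but generate each column without reading the whole transition matrix. This builds on the variance-reduced value iteration of Sidford, Wang, Wu, and Ye [20], which treats a baseline value vector exactly and samples only the difference from it. Our baseline is an affine function of the Lagrange multipliers, and it serves an entire level set of the dual function.

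The difficulty is that the difference from this baseline can be very large at states that good policies rarely visit. We measure it in a norm adapted to those policies, and we sample using a policy that covers all of them. Covers of this kind, obtained from a logarithmic objective, are used for exploration by Li, Yan, Chen, and Fan [16]. Our sampler is that of Cohen and Lewis [6], and we round level sets by combining shallow cuts [10] with the centroid method of Bertsimas and Vempala [3]. The new elements are the norm, the sampled oracle that is accurate in this norm, and the use of that oracle to construct its own cover.

Section II fixes notation and states the results we cite. Section III develops the sampled oracle. Section IV uses it to solve the constrained MDP, and Section V concludes.

## II. Basics of Constrained MDPs

Let $N=nk$ and $m\ge1$. The discount factor $\alpha\in(0,1)$ is fixed, and $H=1/(1-\alpha)$. The matrix $P\in\mathbb R_+^{N\times n}$ holds the transition probabilities multiplied by $\alpha$. The matrix $E\in\mathbb R^{N\times n}$ is defined by $(Ev)_{s,a}=v_s$. With initial distribution $w$, rewards $r$, costs $C\in\mathbb R^{m\times N}$, and budgets $b$, the problem is

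$$\mathrm{OPT}=\max\{r\cdot x:\ x\in\mathbb X,\ Cx\le b\},\qquad \mathbb X=\{x\ge0:\ E^\top x=w+P^\top x\}.\tag{1}$$

The points of $\mathbb X$ are the occupation measures of stationary randomized policies [19]. We assume that model (1) is feasible and that $U\ge1$ bounds the magnitudes of the entries of $r$, $C$, and $b$. For $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is a stationary policy whose occupation measure satisfies $r\cdot x\ge\mathrm{OPT}-\varepsilon$ and $Cx\le b+\varepsilon\mathbf 1$.

Time is the number of real arithmetic operations, comparisons, square roots, and uniform random draws. Constants may depend on $\alpha$, and $\tilde O$ hides powers of $\log(2nkmL)$. Absolute values and reciprocals of vectors are entrywise, and $\mathbb B$ is the Euclidean unit ball in $\mathbb R^m$.

**Penalty Formulation.** Let $\tilde x\ge0$ have residual $e=E^\top\tilde x-P^\top\tilde x-w$. Consider the policy $\sigma$ that chooses actions in proportion to $\tilde x$, and arbitrarily at states where $\tilde x$ vanishes. Then $E^\top\tilde x=(I-P_\sigma^\top)^{-1}(w+e)$, where $P_\sigma$ is its discounted transition matrix. Its occupation measure $x$ therefore satisfies

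$$\|x-\tilde x\|_1\le H\|e\|_1.\tag{2}$$

Set $\Lambda=3HU/\varepsilon$ and $\Psi(x)=r\cdot x-\Lambda\sum_i(Cx-b)_i^+$. This function is Lipschitz in the $\ell_1$ norm with constant $S=U(1+m\Lambda)$. Because $|r\cdot x|\le HU$ on $\mathbb X$, any $x\in\mathbb X$ with $\Psi(x)\ge\mathrm{OPT}-\varepsilon$ gives an $\varepsilon$-solution.

We now replace each $w_s$ by $\max\{w_s,\varepsilon/(8nHS)\}$, and let $w$ and $\mathbb X$ refer to the modified instance. By (2), $f^*:=\max_{\mathbb X}\Psi\ge\mathrm{OPT}-\varepsilon/8$. It suffices to find $\tilde x\ge0$ such that

$$\|\tilde x-\bar x\|_1\le\frac{\varepsilon}{12HS}\quad\text{for some }\bar x\in\mathbb X\text{ with }\Psi(\bar x)\ge f^*-\frac\varepsilon2.\tag{3}$$

Indeed, apply (2) with the original initial distribution. The resulting occupation measure is within $3\varepsilon/(8S)$ of $\bar x$, so it gives an $\varepsilon$-solution.

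We have $\|w\|_1\le2$. Let $\underline w=\min_sw_s\le1$, and define

$$D=\lceil H\ln(3H/\underline w)\rceil,\qquad\text{so that}\qquad 3H\alpha^D\le\underline w.\tag{4}$$

Always $D=O(L)$. If the smallest original initial probability $w_{\min}$ is positive, then also $D=O(\log(2/w_{\min}))$.

**Cited Results.** We use four facts.

*Fact 1 (matrix multiplication).* Let $\mathrm{MM}(n,m)\ge n^2$ be the time to multiply an $n\times n$ matrix by an $n\times(m+1)$ matrix. It is $\tilde O(n^2)$ for $m\le n^{1/6}$ [8], [25], and $n^{2+o(1)}$ for $m\le n^{1/4}$ [15]. Such bounds are often stated for a short inner dimension. Differentiating the trace of a product of three matrices converts them to our shape at a constant-factor cost [2].

*Fact 2 (linear programming [4, Theorem 1.1]).* Consider a feasible linear program with $q$ equations and $p$ variables, each restricted to an interval. Let $W$ bound the data and the ratios of the interval lengths. In time $\tilde O((pq+q^{2.5})\log(W/\delta))$ one can find, with high probability, a point in the intervals whose equation residuals and suboptimality are at most $\delta$.

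*Fact 3 (rounding a polytope).* Let $\mathcal Q\subset\mathbb R^m$ be given by $\tilde O(m)$ inequalities, lie in $\mathrm{poly}(m)\mathbb B$, and contain a ball of radius $1/100$. With $\tilde O(m^5)$ membership tests, and time $\tilde O(m^7)$, one can find with high probability a point $o$ and a matrix $M$ such that $M^{-1}(\mathcal Q-o)$ has centroid in $\mathbb B/20$ and covariance between $I/2$ and $2I$ [13].

An isotropic convex body lies within distance $m+1$ of its centroid [12]. A halfspace containing a point at distance $t$ from that centroid contains at least a fraction $1/e-t$ of the volume [3]. Consequently $\mathcal Q\subseteq o+3mM\mathbb B$, and every halfspace that meets $o+M\mathbb B/20$ contains at least one fifth of the volume of $\mathcal Q$.

*Fact 4 (cutting planes [24]).* Suppose an oracle answers every query point with a halfspace that excludes it. A deterministic method makes $O(m\log(mR/\eta))$ queries, with $O(m^3)$ operations per query. When it stops, the intersection of the halfspaces with $R\mathbb B$ contains no ball of radius $\eta$.

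## III. A Sampling Approach to the Separation Oracle

This section constructs an approximate optimization oracle whose query time grows as $nk$ instead of $n^2k$ (see Theorem III.1). Fix a deterministic policy $\pi$ and a vector $g\in\mathbb R_+^N$ that vanishes on the actions of $\pi$. In Section IV, $g$ measures how much worse each action is than the action of $\pi$. Here we allow any $w$ with entries at least $\underline w$ and $\|w\|_1\le3$.

**Partial Flows.** Define

$$\mathrm{in}(x)=w+P^\top x,\qquad \mathrm{rem}(x)=\mathrm{in}(x)-E^\top x,\qquad \mathbb Y=\{x\ge0:\mathrm{rem}(x)\ge0\}.$$

The polytope $\mathbb Y$ contains $0$ and $\mathbb X$. Its points describe policies that may stop, and $\mathrm{rem}(x)$ is the mass that stops at each state.

Each $x\in\mathbb Y$ has a *time decomposition*. Start with $d_0=w$, and set

$$(x_t)_{s,a}=(d_t)_s\,x_{s,a}/\mathrm{in}(x)_s,\qquad d_{t+1}=P^\top x_t.$$

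Then $E^\top x_t\le d_t$ and $\|d_t\|_1\le3\alpha^t$. The vectors $\sum_td_t$ and $\mathrm{in}(x)$ are fixed points of the same contraction. They are therefore equal, and $x=\sum_tx_t$.

The truncation $x^{<t}=\sum_{i<t}x_i$ has $\mathrm{rem}(x^{<t})\ge d_t$. By (4), $\sum_{t\ge D}d_t\le d_0$. Hence $x^\circ=D^{-1}\sum_{t=0}^{D-1}x^{<t}$, which takes time $O(DnN)$ to compute, satisfies

$$x^\circ\in\mathbb Y,\qquad x^\circ\le x,\qquad \mathrm{rem}(x^\circ)\ge\mathrm{in}(x)/(2D).\tag{5}$$

Let $\gamma(x)=1+g\cdot x$, and define the norm

$$\|\rho\|_g=\max_{x\in\mathbb Y}\frac{|\rho|\cdot x}{\gamma(x)}.$$

Note that $\|g\|_g\le1$. We need two further properties. First, adding the mass $\mathrm{rem}(x)$ to the actions of $\pi$ keeps $x$ in $\mathbb Y$ and leaves $\gamma(x)$ unchanged. Thus

$$\|Ev\|_g=\max_{x\in\mathbb Y}\frac{v\cdot\mathrm{in}(x)}{\gamma(x)}\qquad\text{for }v\ge0.\tag{6}$$

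Second, a bound on total rewards implies a bound on the norm:

$$|\rho\cdot x|\le\gamma(x)\text{ for all }x\in\mathbb Y\quad\Longrightarrow\quad\|\rho\|_g\le6D.\tag{7}$$

To prove (7), split $x\in\mathbb Y$ as $x^++x^-$ according to the sign of $\rho$. By (5), both points $x^\circ+x^\pm/(2D)$ lie in $\mathbb Y$. Their rewards differ by $|\rho|\cdot x/(2D)$, and their values of $\gamma$ sum to at most $3\gamma(x)$.

**Sampled Products.** Let $M\in\mathbb R_+^{p\times q}$, and let $\xi\in\mathbb R^p$ be a vector of positive weights. After $O(pq)$ preprocessing, we can compute for any $y\ge0$ and $\delta\in(0,1)$ a vector $u\ge0$ such that, with probability at least $1-\beta$,

$$(1-\delta)(My)_i-\delta\,\frac{\xi\cdot My}{p\,\xi_i}\le u_i\le(My)_i\qquad\text{for all }i.\tag{8}$$

Following [6], we store the prefix sums of $\xi_iM_{ij}$ in each column. These give $\xi\cdot My$ in time $O(q)$. If it is zero, we return $0$. Otherwise, we draw $\lceil12p\delta^{-2}\ln(2p/\beta)\rceil$ independent pairs $(i,j)$ with probabilities proportional to $\xi_iM_{ij}y_j$, using two binary searches for each.

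Let $\hat\nu_i$ be the observed frequency of row $i$, whose mean is $\nu_i=\xi_i(My)_i/(\xi\cdot My)$. Bernstein's inequality gives $|\hat\nu_i-\nu_i|\le\frac\delta2(\nu_i+1/p)$ for all $i$, with probability at least $1-\beta$. Then

$$u_i=\frac{\xi\cdot My}{\xi_i}\cdot\frac{(\hat\nu_i-\delta/(2p))^+}{1+\delta/2}$$

satisfies (8). The time is $O(q+p\delta^{-2})$ up to logarithmic factors. Every product uses fresh samples, and we argue below on the event that all products succeed.

**The Oracle, Given a Cover.** For $B\ge1$, a *$B$-cover* is a point $x^c\in\mathbb Y$ such that $g\cdot x^c\le1$ and $\phi=\mathrm{in}(x^c)$ satisfies $\|E(1/\phi)\|_g\le Bn$. Given one, define

$$h=\frac{E(1/\phi)}n+g,\qquad \xi=\frac1{Nh},\qquad \psi=\frac{\phi+P^\top\xi}{4D},\qquad x^e=(x^c)^\circ+\frac{\xi}{4D}.$$

Then $E^\top\xi\le\phi$ and $g\cdot\xi\le1$. With (5), this gives

$$\|h\|_g\le2B,\qquad \mathrm{rem}(x^e)\ge\psi,\qquad\gamma(x^e)\le3.\tag{9}$$

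We preprocess $P$ with weights $\xi$, and $P^\top$ with weights $1/\phi$.

Consider first a *normalized query* $(\rho,\theta,\eta)$, where $\|\rho\|_g\le1$, $|\theta|\le1$, and $0<\eta\le1$. We will either find $x\in\mathbb Y$ with $\rho\cdot x>\theta-\eta\gamma(x)$, or certify that $\rho\cdot x\le\theta+\eta\gamma(x)$ on all of $\mathbb Y$. Set

$$D'=D+\lceil H\ln(32D/\eta)\rceil,\qquad\delta=\eta/(100BD').$$

The *backward pass* starts at $y_0=0$. Given $y_j$, it computes an estimate $q_j$ of $Py_j$ by (8), and sets

$$(y_{j+1})_s=\max\{0,\ \max_a(\rho+q_j)_{s,a}\}.\tag{10}$$

It stops at the first index $J\le D'$ with $\psi\cdot y_J>4$, which we call an *overflow*, or else at $J=D'$. For $j<J$, both $\phi\cdot y_j$ and $\xi\cdot Py_j$ are at most $16D$. Therefore

$$(1-\delta)Py_j-16\delta Dh\le q_j\le Py_j.\tag{11}$$

*Case 1: there is no overflow and $w\cdot y_J\le\theta$.* Take any $x\in\mathbb Y$, with its time decomposition. For $t<J$, (10) and (11) give

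$$d_t\cdot y_{J-t}\ge x_t\cdot(\rho-16\delta Dh)+(1-\delta)\,d_{t+1}\cdot y_{J-t-1}.$$

Unrolling this inequality yields

$$\theta\ge\sum_{t<J}(1-\delta)^tx_t\cdot(\rho-16\delta Dh)\ge\sum_{t<J}\rho\cdot x_t-(\delta D'+32\delta DB)\gamma(x).$$

The coefficient of $\gamma(x)$ is at most $\eta/2$ in magnitude. Also, $\rho_{s,a}\le(y_1)_s\le16D/\underline w$, because $\phi\ge w$. By (4), the tail satisfies $\sum_{t\ge J}\rho\cdot x_t\le16D\alpha^{D'-D}\le\eta/2$. Thus $\rho\cdot x\le\theta+\eta\gamma(x)$, and we issue the certificate.

*Case 2: otherwise.* We run a *forward pass*, starting with $d_0=\psi$ after an overflow and with $d_0=w$ if there was none. For $t=0,\dots,J-1$, the vector $x_t$ places $(d_t)_s$ on an action attaining $(y_{J-t})_s$ in (10) if that value is positive, and places nothing at $s$ otherwise. We let $d_{t+1}$ be the estimate (8) of $P^\top x_t$, so that

$$(1-\delta)P^\top x_t-\delta\zeta_t\phi\le d_{t+1}\le P^\top x_t,\qquad\zeta_t=(1/\phi)\cdot P^\top x_t/n.\tag{12}$$

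The sum $\hat x=\sum_{t<J}x_t$ satisfies $E^\top\hat x\le d_0+P^\top\hat x$. We return $x=x^e+\hat x$ after an overflow, and $x=\hat x$ otherwise. In both cases $x\in\mathbb Y$ exactly, by (9). By (6), $\sum_t\zeta_t\le B\gamma(x)$.

Inequalities (11) and (12) imply

$$d_t\cdot y_{J-t}\le\rho\cdot x_t+(P^\top x_t)\cdot y_{J-t-1}\le\rho\cdot x_t+\frac{d_{t+1}\cdot y_{J-t-1}+16\delta D\zeta_t}{1-\delta}.$$

Since $y_0=0$ and $(1-\delta)^{-J}\le1+2\delta D'\le2$, unrolling gives

$$d_0\cdot y_J\le\rho\cdot\hat x+(2\delta D'+32\delta DB)\gamma(x)\le\rho\cdot\hat x+\eta\gamma(x).$$

Without an overflow, the left side exceeds $\theta$. After an overflow, it exceeds $4$, while $\rho\cdot x^e\ge-3$. In both cases $\rho\cdot x>\theta-\eta\gamma(x)$.

A *general query* has $\|\rho\|_g\le G$, $|\theta|\le G$, and $0<\eta\le G$. We answer it with the normalized query

$$\left(\frac{\rho-\eta g/2}{2G},\ \frac{\theta+\eta/2}{2G},\ \frac\eta{4G}\right).\tag{13}$$

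Substitution shows that a returned point satisfies $\rho\cdot x>\theta$, and that a certificate gives $\rho\cdot x\le\theta+\eta\gamma(x)$ on $\mathbb Y$. Up to logarithmic factors, the query takes time $O(D^3B^2(G/\eta)^2N)$.

**Constructing a Cover.** Fix the constant $B=4\lceil8H\rceil$, which satisfies $B\ge3H$ and $2^{B/4}\ge1+2B$. With $w$ as in Section II, let $w^{(i)}_s=\max\{w_s,2^{-i}/n\}$. These vectors satisfy the assumptions of this section, and they reach $w$ after $O(D)$ stages. We compute a $B$-cover for each in turn.

For $w^{(0)}$, the point $0$ is a $B$-cover, because $\phi\ge1/n$ and $\|\mathrm{in}(x)\|_1\le3H$. Next, $w^{(i)}/2\le w^{(i+1)}\le w^{(i)}$. Halving a $B$-cover for $w^{(i)}$ therefore gives a $2B$-cover $x'$ for $w^{(i+1)}$. We build the oracle from $x'$ and use it to recover the lost factor of two.

Let $\phi_0=\mathrm{in}(x')$ and $I=Bn/4$. At step $j$, we query

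$$\rho=\frac{E(1/\phi_j)}n-\frac B4g,\qquad\theta=\eta=\frac B4,\qquad G=3B.$$

If a point $x$ is returned, we set $x^j=x/\gamma(x)$ and $\phi_{j+1}=\phi_j+E^\top x^j/I$. Every query is valid because $\phi_j\ge\phi_0$.

Each $x^j$ lies in $\mathbb Y$, has $g\cdot x^j\le1$, and satisfies $(1/\phi_j)\cdot E^\top x^j>I$. Hence every step more than doubles $\prod_s(\phi_j)_s$. On the other hand, $(1/\phi_0)\cdot E^\top x^j\le2Bn$. If $I$ points were returned, the arithmetic–geometric mean inequality would give

$$2^I<\prod_s\frac{(\phi_I)_s}{(\phi_0)_s}\le(1+2B)^n\le2^I,$$

a contradiction. Some step $j<I$ therefore gives a certificate, which states that $\|E(1/\phi_j)\|_g\le Bn/2$.

The point $x^c=\frac12(x'+I^{-1}\sum_{l<j}x^l)$ lies in $\mathbb Y$, has $g\cdot x^c\le1$, and satisfies $\mathrm{in}(x^c)\ge\phi_j/2$. It is thus a $B$-cover. Each stage needs $O(DnN)$ preprocessing and $O(n)$ queries of cost $\tilde O(D^3N)$. We have established the following procedure and guarantee.

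**Algorithm 1:** Sampled oracle over $\mathbb Y$.

1) Once for the given $g$, construct covers for $w^{(0)},w^{(1)},\dots,w$, and preprocess $P$ and $P^\top$ using the last cover.
2) Normalize each query by (13), and run the backward pass.
3) In Case 1, issue the certificate. In Case 2, return the point from the forward pass.

**Theorem III.1.** *Let $w$ and $D$ be as in Section II, and let $g\ge0$ vanish on the actions of a deterministic policy. Algorithm 1 preprocesses in time $\tilde O(D^4n^2k)$. Given $\|\rho\|_g\le G$, $|\theta|\le G$, and $0<\eta\le G$, it takes time $\tilde O(D^3(G/\eta)^2nk)$ and either returns $x\in\mathbb Y$ with $\rho\cdot x>\theta$, or certifies that $\rho\cdot x\le\theta+\eta\gamma(x)$ for all $x\in\mathbb Y$. The preprocessing and each query fail with probability at most $\beta$. Here $\tilde O$ also hides powers of $\log(G/(\eta\beta))$.*

## IV. A Scaling Approach to Column Generation

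This section solves model (1) in $O(L)$ phases, each of which preprocesses Algorithm 1 once and queries it $\tilde O(m)$ times (see Theorem IV.1). Let $\Omega=[0,\Lambda]^m$, let $r_\lambda=r-C^\top\lambda$, and let $V_\lambda$ be the optimal value vector for the rewards $r_\lambda$. Define

$$\ell_x(\lambda)=b\cdot\lambda+r_\lambda\cdot x,\qquad f(\lambda)=\max_{x\in\mathbb X}\ell_x(\lambda)=b\cdot\lambda+w\cdot V_\lambda.$$

Then $\Psi(x)=\min_\Omega\ell_x$, and $f^*=\min_\Omega f$ by the minimax theorem. Write $K(\Delta)=\{\lambda\in\Omega:f(\lambda)\le f^*+\Delta\}$. Contracting toward a minimizer and using convexity shows that

$$K(t\Delta)-K(t\Delta)\subseteq t\,(K(\Delta)-K(\Delta))\qquad\text{for }t\ge1.\tag{14}$$

Fix $\eta=1/100$ and $\kappa=2000m^{3/2}$. A *frame at scale $\Delta$* consists of a point $c$, a nonsingular matrix $T$, and an affine map $\Phi:\mathbb R^m\to\mathbb R^n$ such that

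$$c+T\mathbb B\subseteq K(\Delta),\qquad K(3\Delta)\subseteq c+\kappa T\mathbb B,\qquad\|\Phi(\lambda)-V_\lambda\|_\infty\le\frac{10\kappa\Delta}{\underline w}\ \text{ on }K(\Delta).$$

On $\Omega$ we have $\|V_\lambda\|_\infty\le HS$ and $|f|\le3HS$. At the scale $\Delta_0=6HS$ we therefore have $K(\Delta_0)=\Omega$, and $c=\frac\Lambda2\mathbf 1$, $T=\frac\Lambda2I$, $\Phi=0$ is a frame.

**A Local Model.** Take a frame at scale $\Delta$ and a radius $R\ge2\kappa$. We use the coordinates $\lambda=c+Tz$, and set $\zeta=\eta\Delta/(14H^2)$.

Starting from $\Phi(c)$, we run value iteration until the error from $V_c$ is at most $\zeta$, and take a greedy policy $\pi$. Its value vector $V^\pi_\lambda$ is affine in $\lambda$. Each of its actions loses at most $2\zeta$ in the Bellman equation for $V_c$, so $V_c^\pi\ge V_c-2H\zeta\mathbf 1$.

The affine function $b\cdot\lambda+w\cdot V_\lambda^\pi$ is at least $f^*-\Delta$ at $c$, and at most $f^*+\Delta$ on $c+T\mathbb B$. Its gradient in $z$ thus has norm at most $2\Delta$, and it is within $4\kappa\Delta$ of $f$ on $K(\Delta)$. Since $V_\lambda\ge V_\lambda^\pi$, we obtain

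$$\|V_\lambda-V_\lambda^\pi\|_\infty\le4\kappa\Delta/\underline w\qquad\text{on }K(\Delta).\tag{15}$$

Next we evaluate $\pi$ by iteration at the $m+1$ points $z=0,e_1,\dots,e_m$ simultaneously, starting from $\Phi$, to accuracy $\zeta/(3\sqrt mR)$. By (15), this takes $O(\log(mR/\underline w))$ matrix products. The affine interpolant $\Phi'$ is within $\zeta$ of $V_\lambda^\pi$ for all $z\in R\mathbb B$. By (15) again, $\Phi'$ satisfies the third frame condition at scale $\Delta/2$.

For any $v\in\mathbb R^n$ and $x\in\mathbb X$, the flow equations give the reward shaping identity [17]

$$\ell_x(\lambda)=b\cdot\lambda+w\cdot v+x\cdot(r_\lambda+(P-E)v).\tag{16}$$

Accordingly, define $f_0\in\mathbb R$, $u\in\mathbb R^m$, $A\in\mathbb R^{N\times m}$, and $g\in\mathbb R^N$ by

$$f_0+\Delta\,u\cdot z=b\cdot\lambda+w\cdot\Phi'(\lambda),\qquad\Delta(Az-g)=r_\lambda+(P-E)\Phi'(\lambda).$$

We then set the rows of $A$ and $g$ that belong to $\pi$ to zero, and raise the negative entries of $g$ to zero.

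The exact vector $r_\lambda+(P-E)V_\lambda^\pi$ vanishes on $\pi$, and at $\lambda=c$ its entries are at most $2H\zeta$. On $R\mathbb B$, it therefore differs from $\Delta(Az-g)$ by at most $2\zeta+(2H+2)\zeta\le6H\zeta$ in each entry. Set

$$\mu_x(z)=u\cdot z+x\cdot(Az-g).$$

Apply (16) with $v=V^\pi_\lambda$, and use $\|x\|_1\le2H$ and $\|w\|_1\le2$. This gives

$$|\ell_x(c+Tz)-f_0-\Delta\mu_x(z)|\le\eta\Delta\qquad\text{for }x\in\mathbb X,\ z\in R\mathbb B.\tag{17}$$

The model takes time $O((k\,\mathrm{MM}(n,m)+Nm^2+m^3)\log(mR/\underline w))$ to construct.

Any $x\in\mathbb Y$ has a *completion* $\bar x\in\mathbb X$, obtained by adding the occupation measure of $\pi$ started from $\mathrm{rem}(x)$. Because $\mu_{\bar x}=\mu_x$, the convex function $F=\max_{x\in\mathbb Y}\mu_x$ also equals $\max_{x\in\mathbb X}\mu_x$. Thus $f_0+\Delta F$ is within $\eta\Delta$ of $f$ on $R\mathbb B$. Define

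$$Z=\{z:c+Tz\in\Omega\},\qquad F^*=\min_ZF,\qquad Z(\tau)=\{z\in Z:F(z)\le\tau\}.$$

We have $\mathbb B\subseteq Z$ and $F(0)=0$. Also $F\le1+2\eta\le2$ on $\mathbb B$.

A point of $Z(1)\cap2\kappa\mathbb B$ has $f\le f(c)+(1+2\eta)\Delta\le f^*+3\Delta$, so it lies in $\kappa\mathbb B$. Since $Z(1)$ is convex and contains $0$, it follows that $Z(1)\subseteq\kappa\mathbb B$. The minimizers of both $f$ and $F$ therefore lie in $\kappa\mathbb B$, and

$$-1-2\eta\le F^*\le0,\qquad\left|\frac{f(c+Tz)-f^*}\Delta-(F(z)-F^*)\right|\le2\eta\ \text{ on }\kappa\mathbb B.\tag{18}$$

Finally, for $z\in\mathbb B$ and $x\in\mathbb Y$, the bounds $\mu_x(\pm z)\le2$ give $|u\cdot z+x\cdot Az|\le2+g\cdot x$. Taking $x=0$ gives $|u\cdot z|\le2$, and hence $|x\cdot Az|\le4\gamma(x)$. By (7),

$$\|u\|_2\le2,\qquad\|Az\|_g\le24D\|z\|_2.\tag{19}$$

This is the key estimate. It does not depend on $\Delta$ or on the conditioning of the budget constraints.

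**Separation.** Given $z$ and a level $\tau\in[-2,1]$, we either *cut* $z$ with an inequality valid on $Z(\tau)$, or *accept* it. If $z\notin Z$, a violated bound on $\lambda$ is a cut.

If $z\in Z\cap2\kappa\mathbb B$, we query Algorithm 1 with $\rho=Az-g$, $\theta=\tau-u\cdot z$, and $G=50D\kappa$. This is valid by (19). A returned point $x$ has $\mu_x(z)>\tau$, so $\mu_x\le\tau$ is a cut. A certificate, divided by $1+\eta$, states that

$$F\!\left(\frac z{1+\eta}\right)\le\frac{\tau+\eta}{1+\eta}\le\min\{1,\tau+3\eta\}.\tag{20}$$

In that case we accept $z$.

If $z\in Z$ and $\|z\|_2>2\kappa$, we query at $z'=2\kappa z/\|z\|_2$ with level $1$. A certificate is impossible, by (20) and $Z(1)\subseteq\kappa\mathbb B$. We therefore obtain $x$ with $\mu_x(z')>1$. Since $\mu_x$ is affine and $\mu_x(0)\le0$, we have $\mu_x(z)>1\ge\tau$, and $\mu_x\le\tau$ is again a cut.

Each separation takes time $\tilde O(D^5Nm^3)$. Every accepted point lies in the closed convex set

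$$Z^+(\tau)=\{z\in Z:F(z/(1+\eta))\le\tau+3\eta\}.$$

**Halving the Scale.** We build the model with $R=2\kappa$. A *run at level $\tau$* maintains a polytope $\mathcal Q\supseteq Z(\tau)$, starting with $[-\kappa,\kappa]^m$. Each iteration obtains $o$ and $M$ from Fact 3. It then applies separation to $O(\log(1/\beta))$ points $o+M\sigma/(20\sqrt m)$, with independent uniform $\sigma\in\{-1,1\}^m$.

If all the points are accepted, the run *succeeds*. Otherwise we add one of the cuts to $\mathcal Q$ and continue. We abandon the run after more than $m\log_{5/4}(\kappa\sqrt m/\eta)$ cuts, or if the algorithm of Fact 3 gives no answer in its allotted time.

Success implies $F^*\le\tau+3\eta$. Conversely, suppose $\tau\ge F^*+4\eta$, and let $z^*$ minimize $F$ on $Z$. By convexity, $Z(\tau)$ contains $(1-\eta)z^*+\eta\mathbb B$, and hence a cube of side $2\eta/\sqrt m$. Fact 3 then applies in every iteration, and every cut removes at least one fifth of the volume. The run must therefore succeed.

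For such a run, success also implies, with high probability, that

$$o+\frac{M\mathbb B}{40\sqrt m}\subseteq Z^+(\tau).\tag{21}$$

Indeed, suppose (21) is false in some iteration. By the separating hyperplane theorem, there is a unit vector $v$ such that a test point can be accepted only if $v\cdot\sigma<1/2$. The variable $v\cdot\sigma$ is symmetric, with second moment $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\Pr[v\cdot\sigma\ge1/2]\ge3/32$. All the tests therefore pass with probability at most $\beta$.

We perform runs at the levels $-2,-2+\eta,-2+2\eta,\dots$ until one succeeds. This takes $O(1)$ runs, and the successful level $\tau_0$ lies in $[F^*-3\eta,F^*+5\eta]$. We then perform a run at $\tau_1=\tau_0+1/4$, for which $0.22\le\tau_1-F^*\le0.30$. From its final $o$ and $M$, set

$$c'=c+\frac{To}{1+\eta},\qquad T'=\frac{TM}{40\sqrt m\,(1+\eta)}.$$

By (21), the points of $c'+T'\mathbb B$ lie in $\Omega$ and have $F\le F^*+0.33$. By (18), they belong to $K(\Delta/2)$.

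Again by (18), the coordinates of every point of $K(\Delta/5)$ lie in $Z(\tau_1)\subseteq o+3mM\mathbb B$. Applying (14) with $t=15/2$ gives

$$K(3\Delta/2)-c'\subseteq45m\,TM\mathbb B\subseteq\kappa T'\mathbb B.$$

Thus $(c',T',\Phi')$ is a frame at scale $\Delta/2$.

**Reconstructing a Policy.** We stop halving at the first scale $\Delta\le\varepsilon/10$, and build one more model with $R=2\kappa\Delta_0/\Delta$. By (14), $Z\subseteq R\mathbb B$, so (17) holds on all of $Z$.

We apply Fact 4 with separation at level $-2$. By (18), no point is accepted. After $O(mL)$ queries, or earlier if a cut is satisfied by no point, we have generated columns $x^1,\dots,x^J\in\mathbb Y$. Add $x^0=0$, and let $\hat F=\max_j\mu_{x^j}\le F$. The set $\{z\in Z:\hat F(z)\le-2\}$ contains no ball of radius $\eta$.

If some $z\in Z$ had $\hat F(z)\le-3$, that set would contain $(1-\eta)z+\eta\mathbb B$. Hence $\min_Z\hat F>-3$. By the minimax theorem, the master problem satisfies

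$$\max_{\vartheta\ge0,\ \sum_j\vartheta_j=1}\ \min_{z\in Z}\ \sum_j\vartheta_j\mu_{x^j}(z)>-3.\tag{22}$$

In the coordinates $\lambda$, the inner minimum is over a box. Splitting each coefficient of $\lambda$ into its positive and negative parts turns (22) into a linear program with $m+1$ equations and $O(mL)$ variables. By (17), its data and variables are bounded by $2^{O(L)}$.

We apply Fact 2 with a sufficiently small $\delta=2^{-O(L)}$, and normalize $\vartheta$ to sum to one. In time $\tilde O(m^2L^2+m^{2.5}L)$, this gives weights for which $x=\sum_j\vartheta_jx^j$ has $\min_Z\mu_x\ge-4$. By (17), its completion satisfies

$$\Psi(\bar x)\ge f_0-(4+\eta)\Delta\ge f^*-5\Delta\ge f^*-\varepsilon/2.$$

Following $\pi$ from $\mathrm{rem}(x)$ for $O(L)$ steps produces the vector $\tilde x$ required in (3).

**Running Time.** A phase builds one model and one oracle, and performs $\tilde O(m)$ separations and applications of Fact 3. It takes time

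$$\tilde O\big(D\,k\,\mathrm{MM}(n,m)+D^4n^2k+D^5Nm^4+Dm^8\big).$$

There are $O(L)$ phases. Reconstruction costs no more than $O(L)$ further phases and the master problem. The number of randomized steps is polynomial in $nkmL$, so an inverse polynomial $\beta$ bounds the total failure probability by $1/20$. We stop the algorithm if a failure causes it to exceed its time bound.

If $n\ge m^6$, Fact 1 bounds $k\,\mathrm{MM}(n,m)+Nm^4+m^8$ by $\tilde O(n^2k)$. If $n<m^6$, we instead apply Fact 2 directly to model (1), with $x\in[0,H]^N$ and slack variables in $[0,2HU]$, and round the result by (2). This takes time $\tilde O((n^2k+mnk+(n+m)^{2.5})L)$, and here $(n+m)^{2.5}=O(m^{15})$.

Placing the threshold at $n=m^4$ instead gives $n^{2+o(1)}k$ in the first case and an additive term $m^{10}$ in the second. This completes the analysis of the following algorithm and the proof of our main theorem.

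**Algorithm 2:** An $\varepsilon$-solution to model (1).

1) Modify $w$ as in Section II, and start with the frame at scale $\Delta_0$.
2) While $\Delta>\varepsilon/10$, build the local model, preprocess Algorithm 1, and compute a frame at scale $\Delta/2$.
3) Build a model valid on all of $\Omega$, preprocess Algorithm 1, and generate columns at level $-2$.
4) Solve the master problem (22), complete its solution with $\pi$, and return the policy proportional to $\tilde x$.

**Theorem IV.1.** *Let the discount factor be fixed, let model (1) be feasible, and let $\varepsilon\in(0,1]$. With probability at least $19/20$, Algorithm 2 finds an $\varepsilon$-solution in time*

$$\tilde O\big((k\,\mathrm{MM}(n,m)+nkm^4+m^8)D^5L+m^2L^2\big).$$

*Combined with Fact 2 for small $n$, it finds an $\varepsilon$-solution with the same probability in either of the times*

$$\tilde O\big((n^2k+mnk+m^{15})D^5L+m^2L^2\big),\qquad\tilde O\big((n^{2+o(1)}k+mnk+m^{10})D^5L+m^2L^2\big).$$

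*Here $D=O(L)$ for every initial distribution, and $D=O(\log(2/w_{\min}))$ when $w_{\min}>0$. In particular, time $\tilde O((n^2k+mnk+m^{15})L^6)$ always suffices.*

**Exact Solutions.** We return to the original $w$. Suppose the data are rational and $r$ is integral. Let $\Gamma$ be a known integer such that every vertex of

$$\Pi=\{(x,t):x\in\mathbb X,\ Cx\le b+t\mathbf 1,\ 0\le t\le1\}$$

is an integer vector divided by a positive integer at most $\Gamma$. The feasible region of model (1) is the face $t=0$. Distinct values of an integral objective at its vertices differ by at least $\Gamma^{-2}$.

We first isolate an optimum, as in [14]. Let $R_0=\lceil200NH\Gamma^2\rceil$, draw $e$ uniformly from $\{1,\dots,R_0\}^N$, and set $r'=(\lceil R_0H\Gamma^2\rceil+1)r+e$. Every vertex optimal for $r'$ is optimal for $r$.

As a function of one coordinate $e_j$, the optimal value is convex and piecewise linear. Its slopes are fractions in $[0,H]$ with denominator at most $\Gamma$, so it has at most $2H\Gamma^2$ breakpoints. Two optimal vertices can differ in coordinate $j$ only at a breakpoint. The optimum $x^*$ for $r'$ is therefore unique with probability at least $99/100$.

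Let $U'=\max\{U,\|r'\|_\infty\}$ and $\varepsilon=1/(20H^2U'\Gamma^5)$. Let $x$ be the occupation measure of an $\varepsilon$-solution for $r'$, and write $(x,\varepsilon)$ as a convex combination of vertices of $\Pi$. The weight $p_1$ on vertices with $t>0$ is at most $\Gamma\varepsilon$. The weight $p_2$ on vertices with $t=0$ other than $x^*$ satisfies $p_2\Gamma^{-2}\le\varepsilon+2HU'p_1$. Thus

$$\|x-x^*\|_\infty\le H(p_1+p_2)\le4H^2U'\Gamma^3\varepsilon=\frac1{5\Gamma^2}.$$

With $O(L)$ matrix–vector products we compute $x$ to within $1/(5\Gamma^2)$. The total error is below $1/(2\Gamma^2)$, so continued fractions recover each coordinate of $x^*$ in $O(L)$ operations [10].

If $U$ is an integer and all data are integer multiples of $1/U$, we scale $r$ by $U$. Cramer's rule then allows $\Gamma=((n+m+1)U^2)^{n+m+1}$. If moreover $w>0$, then $w_{\min}\ge1/U$, and so $D=O(\log 2U)$. We obtain the following.

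**Theorem IV.2.** *Let the discount factor be fixed, and let model (1) be feasible, with rational data, integral rewards, and $\Gamma$ as above. With probability at least $9/10$, an exact optimal solution and the optimal value can be found within the bounds of Theorem IV.1, with $L=O(\log(2nkmU\Gamma))$.*

*In particular, suppose that $U$ is an integer, all entries of $P,w,r,C,b$ are integer multiples of $1/U$, and $w>0$. Then the time is*

$$O\big((n^2k+mnk+m^{15})(n+m)\,\mathrm{polylog}(2nkmU)\big),$$

*and for $m\le n^{1/6}$ it is $O(n^3k\,\mathrm{polylog}(2nkU))$.*

## V. Summary

For a fixed discount factor, a dense budget-constrained MDP can be solved to high accuracy in time nearly linear in its input size, plus a polynomial in the number of budgets and the number of bits of precision. Earlier decomposition methods multiply the cost of value iteration by such a polynomial. The saving comes from sharing one affine baseline and one sampling structure among all the columns generated at a given scale.

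The contribution is theoretical. We count arithmetic operations and have not optimized the constants. We claim no improvement for sparse transition matrices or for discount factors approaching one. When some initial probabilities vanish, the dependence on $L$ is polynomial instead of nearly linear, so the exact bound is useful only if basic solutions have short encodings. The exponents of $m$ can probably be reduced. Removing the additive term entirely, however, would give a nearly linear-time algorithm for arbitrary dense linear programs over a simplex, which is the case $n=1$.
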